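# WHAT RESTARTS ADD TO GMRES WITH PRE-ITERATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We solve $(I-T)x=b$ by one batch of $m$ successive approximations, followed by GMRES restarted every $k$ steps. Let $T$ be diagonalizable, with distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_p$, $p>k$, ordered by decreasing modulus. The first cycle is known to leave an error $O(|\lambda_{k+1}|^m)$, and we ask what the later cycles add. For a real symmetric or complex normal matrix and almost every (real or complex, respectively) starting vector, the residual norm after $j$ cycles is asymptotic to $c_j\theta_j^m$ as $m\to\infty$. The number $\theta_j$ is obtained by folding the real line $j$ times at marks placed initially at $-\log|\lambda_i|$. If $p\ge 2k+1$, then $\theta_j\ge|\lambda_{k+1}\lambda_{2k+1}/\lambda_1|$ for all $j$, and this bound is sharp. In contrast, if $\lambda_1,\dots,\lambda_{k+1}$ are simple and $|\lambda_k|>|\lambda_{k+1}|>|\lambda_{k+2}|$, then for almost every choice of the eigenvectors and the starting vector no fixed number of cycles improves the order $|\lambda_{k+1}|^m$.

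*Keywords:* restarted GMRES, pre-iterations, normal matrix, subtractive algorithm

*MSC 2020:* 65F10, 65B05, 11J70

## 1. INTRODUCTION

Large sparse systems $(I-T)x=b$ are often solved by the GMRES method [S-S 86]. Its storage grows with every step, so in practice it is restarted after a fixed number $k$ of steps. The successive approximations $y_{l+1}=Ty_l+b$ are slower, but each of them is cheap. Zítko [Zi 98] proposed to carry out $m$ of them, called pre-iterations, and to start GMRES from $y_m$. For a diagonalizable $T$ his estimate says that $k$ steps of GMRES then leave an error $O(|\lambda_{k+1}|^m)$. For the equivalent reduced rank extrapolation see Sidi [Si 86].

This theory describes a single run of GMRES, whereas the experiments in [Zi 98] use restarts. Which number takes the place of $|\lambda_{k+1}|$ after $j$ cycles? If every cycle removed $k$ new eigenvalues, it would be $|\lambda_{jk+1}|$. If the first cycle used up the effect of the pre-iterations, it would remain $|\lambda_{k+1}|$. For normal matrices neither guess is right in general.

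Earlier work on restarts does not decide the question. Sidi and Shapira [Si-Sh 98] repeat the pre-iterations in every cycle and bound one cycle at a time, as do He and Leveque [H-L 25] for Anderson acceleration. Forsythe [F 68] and Colbrook, Stepaniants and Townsend [C-S-T 26] fix the starting vector and let $j\to\infty$. Zhong and Morgan [Z-M 08] observed that successive cycles damp complementary parts of the spectrum. Two results on normal matrices are closest to ours. Sidi [Si 89] showed that the roots of the extrapolation polynomial converge with a doubled exponent, which is the mechanism of our first fold. Vecharynski and Langou [V-L 10] proved that the quotients of successive residual norms are nondecreasing. This gives the lower bound $|\lambda_1|\,|\lambda_{k+1}/\lambda_1|^j$ for the number we seek, and that bound tends to zero whenever $|\lambda_{k+1}|<|\lambda_1|$.

In Sections 2 and 3 we find the exact number $\theta_j$ for normal matrices, for every $k$ and without any gap assumption. In Section 4 we prove the sharp bound $\theta_j\ge|\lambda_{k+1}\lambda_{2k+1}/\lambda_1|$ for $p\ge2k+1$. Among spectra with distinct moduli we find those for which restarting loses nothing in the exponent. We also show that for large $k$ and nearly equidistant $\log|\lambda_i|$, all restarts together are worth about $k$ further unrestarted steps. The number of cycles may grow like a small multiple of $\log m$; Section 5 extends this to $o(m)$, but only for $k=1$. Section 6 treats eigenvectors in general position. Examples conclude the paper.

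## 2. AUXILIARY CONSIDERATIONS

Let $\mathbb F=\mathbb R$ or $\mathbb C$, $T\in L(\mathbb F^n)$, $1\notin\sigma(T)$ and $b\in\mathbb F^n$. We use the Euclidean norm and exact arithmetic. "Almost every" refers to Lebesgue measure.

**Algorithm 2.1.**

1) Choose $y_0\in\mathbb F^n$ and integers $m,k\ge1$.
2) Calculate $y_{l+1}=Ty_l+b$ for $l=0,\dots,m-1$ and put $x_0(m)=y_m$.
3) For $j=1,2,\dots$ obtain $x_j(m)$ by $k$ steps of GMRES started from $x_{j-1}(m)$.

End of Algorithm 2.1.

The index $j$ counts cycles. We study the residuals $r_j(m)=b-(I-T)x_j(m)$, whose norms agree with the error norms up to constant factors. We have $r_j(m)=\mathcal G\,r_{j-1}(m)$, where $\mathcal Gs$ is the shortest of the vectors $P(T)s$ with $\deg P\le k$ and $P(1)=1$. This vector is orthogonal to $(I-T)\mathcal K_k(s)$, where $\mathcal K_k(s)=\operatorname{span}\{s,Ts,\dots,T^{k-1}s\}$.

**Assumption 1.** Let $T$ be diagonalizable over $\mathbb F$. Let its distinct nonzero eigenvalues satisfy $|\lambda_1|\ge\dots\ge|\lambda_p|$, where $p\ge k+1$.

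If $v_i$ is the component of $b-(I-T)y_0$ in the eigenspace of $\lambda_i$, then
$$r_0(m)=\sum_{i=1}^p\lambda_i^mv_i. \tag{2.1}$$
Until the end of Section 5 we also make the following assumption.

**Assumption 2.** Let $T$ be normal.

For $\mathbb F=\mathbb R$ this means that $T$ is symmetric. Real matrices with nonreal eigenvalues are treated with $\mathbb F=\mathbb C$.

Let $s=s_1+\dots+s_p$ with $Ts_i=\lambda_is_i$. We call $w_i=\|s_i\|^2$ the weights of $s$. For a $k$-element set $S\subset\{1,\dots,p\}$ put $w^S=\prod_{l\in S}w_l$ and
$$P_S(z)=\prod_{l\in S}\frac{z-\lambda_l}{1-\lambda_l},\qquad d_S=\prod_{l\in S}|1-\lambda_l|^2\prod_{l,l'\in S,\ l<l'}|\lambda_l-\lambda_{l'}|^2,$$
$$D(w)=\sum_Sd_Sw^S,\qquad N_i(w)=\sum_{S\not\ni i}d_SP_S(\lambda_i)w^S. \tag{2.2}$$
All coefficients displayed in (2.2) are nonzero. The next lemma is a case of Jacobi's formula for least squares solutions (see [B-T 90], and [M-D 15] for related GMRES formulae).

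**Lemma 2.1.** *If at least $k$ weights of $s$ are positive, then $\mathcal Gs=P(T)s$ with $P=\sum_Sd_Sw^SP_S/D(w)$. Hence the weights of $\mathcal Gs$ are*
$$w_i\,|N_i(w)|^2/D(w)^2. \tag{2.3}$$

P r o o f. Write $P(z)=1-(1-z)\sum_{t=0}^{k-1}c_tz^t$. We minimize $\sum_iw_i|1-(Mc)_i|^2$, where $M_{it}=(1-\lambda_i)\lambda_i^t$. Let $M_S$ consist of the rows of $M$ indexed by $S$, and let $\mathbf 1$ be the vector of ones. Apply Cramer's rule to the normal equations and expand both determinants by the Cauchy–Binet formula. This shows that $c$ is the mean of the vectors $M_S^{-1}\mathbf 1$ with weights $w^S|\det M_S|^2=d_Sw^S$. The vector $M_S^{-1}\mathbf 1$ corresponds to $P_S$. $\square$

We call the components of a vector $a\in\mathbb R^p$ marks, and write $a_{[1]}\le\dots\le a_{[p]}$ for their increasing rearrangement. The *fold* $F$ is defined by
$$F(a)_i=\max\{a_i,\ 2a_{[k+1]}-a_i\}. \tag{2.4}$$
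It reflects the $k$ smallest marks in the next one and leaves the others in place. It is continuous and commutes with increasing affine maps of the line. Unless stated otherwise, $a_i=-\log|\lambda_i|$. We put
$$a^{(j)}=F^j(a),\qquad \xi_j=a^{(j)}_{[1]},\qquad \theta_j=e^{-\xi_j}. \tag{2.5}$$
Then $\xi_{j+1}=a^{(j)}_{[k+1]}\ge\xi_j$, $\theta_0=|\lambda_1|$ and $\theta_1=|\lambda_{k+1}|$. Every $\theta_j$ is a product of integer powers of the $|\lambda_i|$.

## 3. THE ESTIMATE FOR $\|r_j(m)\|$

To iterate (2.3), define real polynomials in $w\in\mathbb R^p$ by $W_i^{(0)}=w_i$, $B^{(0)}=1$ and
$$W_i^{(j+1)}=W_i^{(j)}\,|N_i(W^{(j)})|^2,\qquad B^{(j+1)}=B^{(j)}D(W^{(j)})^2. \tag{3.1}$$
Let $\mathcal Q_j=\{W_1^{(j)},\dots,W_p^{(j)},B^{(j)}\}$. These polynomials have degree at most $g_j=(2k+1)^j$. The quotient $N_i/D$ is homogeneous of degree zero. Therefore the weights after $j$ cycles are $W^{(j)}_i(w)/B^{(j)}(w)$, provided that no member of $\mathcal Q_0,\dots,\mathcal Q_j$ vanishes at the initial weights $w$.

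We use two standard notions of tropical geometry [M-S]. For a nonzero polynomial $Q=\sum q_\nu w^\nu$ and $a\in\mathbb R^p$, put $\operatorname{ord}_aQ=\min\{\nu\cdot a:q_\nu\ne0\}$. Let $Q_a$ be the sum of the terms that attain this minimum.

**Lemma 3.1.** *The polynomials in $\mathcal Q_j$ are nonzero, and for every $a\in\mathbb R^p$*
$$\operatorname{ord}_aW_i^{(j)}-\operatorname{ord}_aB^{(j)}=F^j(a)_i. \tag{3.2}$$
*There is a constant $C$, independent of $j$ and $a$, such that for $Q\in\mathcal Q_j$ the moduli of the coefficients of $Q$ have sum at most $e^{Cg_j}$, and $Q_a$ has a coefficient of modulus at least $e^{-Cg_j}$.*

P r o o f. First let $a_1,\dots,a_p$ be linearly independent over $\mathbb Q$, so that $Q_a$ is always a single term. A fold acts on the marks by an integer matrix with determinant $\pm1$. Hence the marks of $a^{(j)}=F^j(a)$ are independent too, and in particular distinct.

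Suppose that (3.2) holds for $j$, as it does for $j=0$. Let $S$ index the $k$ smallest marks of $a^{(j)}$ and let $l$ index the next one. In $D(W^{(j)})$ the summand belonging to $S$ has strictly smaller order than all other summands. In $N_i(W^{(j)})$ this role is played by $S$ if $i\notin S$, and by $(S\setminus\{i\})\cup\{l\}$ if $i\in S$. Thus these polynomials are nonzero and
$$\operatorname{ord}_aN_i(W^{(j)})-\operatorname{ord}_aD(W^{(j)})=\max\{0,\ a_l^{(j)}-a_i^{(j)}\}.$$
With (3.1) this gives (3.2) for $j+1$.

The coefficient of $Q_a$ for $Q\in\mathcal Q_{j+1}$ is a product of $2k+1$ such coefficients from $\mathcal Q_j$ and of a positive number from a fixed finite set. The largest modulus $L_j$ of their logarithms therefore satisfies $L_0=0$ and $L_{j+1}\le(2k+1)L_j+C_0$, whence $L_j\le Cg_j$. The sum of the moduli of the coefficients is submultiplicative, so its logarithm obeys a recurrence of the same form.

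Now let $a$ be arbitrary. Both sides of (3.2) are continuous in $a$ and independent vectors are dense, so (3.2) persists. If $a'$ is independent and sufficiently close to $a$, then $Q_{a'}$ is one of the terms of $Q_a$. This proves the last assertion. $\square$

We also need an elementary estimate of Cartan type.

**Lemma 3.2.** *Let $R\ge1$, $g\ge1$, and let $q\ne0$ be a coefficient of a polynomial $Q$ of degree at most $g$ in $p$ variables. Then $\int_{[0,R]^p}|q/Q|^{1/(2g)}\le C_R^{\,p}$, where $C_R$ depends only on $R$.*

P r o o f. For $p=1$ write $Q(t)=q_0\prod_l(t-z_l)$. Then $|q|\le|q_0|\prod_l(1+|z_l|)$. Put $f_l(t)=\big((1+|z_l|)/|t-z_l|\big)^{1/2}$, and add functions $f_l=1$ until there are $g$ of them. The integrand is at most $\prod_lf_l^{1/g}\le g^{-1}\sum_lf_l$, and $\int_0^Rf_l$ is bounded uniformly in $z_l\in\mathbb C$. For $p>1$ integrate over one variable at a time, passing each time to the coefficient polynomial that contains $q$. $\square$

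We can now describe every cycle.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. For almost every $y_0\in\mathbb F^n$ the following is true.*

*(i) For every $j\ge0$ the limit $c_j=\lim_{m\to\infty}\|r_j(m)\|/\theta_j^m$ exists and is positive and finite. More precisely, the norm of the $i$-th eigencomponent of $r_j(m)$ is asymptotic to a positive multiple of $\exp(-ma_i^{(j)})$.*

*(ii) There is a constant $C$, which may depend on $y_0$, such that for all $j\ge0$ and $m\ge1$*
$$\big|\log\|r_j(m)\|-m\log\theta_j\big|\le C(2k+1)^j\log(j+m+1). \tag{3.3}$$

*If the numbers $\log|\lambda_i|$ are linearly independent over $\mathbb Q$, then (i) holds whenever all $v_i\ne0$.*

P r o o f. Put $\omega_i=\|v_i\|^2$. By (2.1) the initial weights are $\omega_ie^{-2ma_i}$. Polar coordinates in each eigenspace show that a null set of vectors $\omega$ corresponds to a null set of vectors $y_0$. For $Q\in\mathcal Q_j$ define
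$$\widetilde Q_m(\omega)=e^{2m\operatorname{ord}_aQ}\,Q(\omega_1e^{-2ma_1},\dots,\omega_pe^{-2ma_p}).$$
This polynomial contains the terms of $Q_a$ and tends to $Q_a$ as $m\to\infty$. Its coefficients are not larger in modulus than those of $Q$.

Exclude the zeros of the countably many nonzero polynomials $Q_a$ and $\widetilde Q_m$. By (3.2) the weights of $r_j(m)$ are then
$$e^{-2ma_i^{(j)}}\,\widetilde W^{(j)}_{i,m}(\omega)\big/\widetilde B^{(j)}_m(\omega), \tag{3.4}$$
and (i) follows. In the independent case each $Q_a$ is a monomial. So if all $\omega_i>0$ and $j$ is fixed, then $Q_a(\omega)\neq0$ and (3.4) is valid for all large $m$.

Let $\omega\in[0,R]^p$. Lemma 3.1 gives $|\widetilde Q_m(\omega)|\le(e^CR)^{g_j}$. By Lemmas 3.1 and 3.2 the integrals of $|\widetilde Q_m|^{-1/(2g_j)}$ over the cube are bounded independently of $j$ and $m$. Hence the series
$$\sum_{j\ge0}\sum_{m\ge1}\sum_{Q\in\mathcal Q_j}(j+m)^{-3}\,|\widetilde Q_m(\omega)|^{-1/(2g_j)}$$
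has a finite sum $K(\omega)$ almost everywhere. At such points $|\widetilde Q_m(\omega)|\ge\big(K(\omega)(j+m)^3\big)^{-2g_j}$. Substituting both bounds into (3.4) gives (3.3). Finally, let $R$ run through the positive integers. $\square$

## 4. THE BEHAVIOUR OF $\theta_j$ IN DEPENDENCE ON $j$

The sequence $\theta_j$ is nonincreasing. Denote its limit by $\theta_\infty=e^{-\xi_\infty}$. By (3.3), for almost every $y_0$,
$$\|r_j(m)\|^{1/m}\to\theta_\infty\quad\text{if } j\to\infty,\ \ j\le\gamma\log m, \tag{4.1}$$
where $\gamma<1/\log(2k+1)$ is fixed. For $p\ge2k+1$ we introduce the function
$$\Phi(a)=a_{[k+1]}+a_{[2k+1]}-a_{[1]}.$$

**Lemma 4.1.** *Folding at $a_{[l+1]}$, where $1\le l\le k$, does not increase $\Phi$. In particular,*
$$\xi_j\le\xi_\infty\le\Phi(a^{(j)})\quad\text{for all } j. \tag{4.2}$$

P r o o f. Translate the marks so that $a_{[l+1]}=0$. Put $h=-a_{[1]}$, $c=a_{[k+1]}$ and $d=a_{[2k+1]}$, so that $\Phi(a)=h+c+d$. The new marks are $|a_i|$, and the smallest is $0$. The $k+1$ marks $a_{[1]},\dots,a_{[k+1]}$ go into $[0,\max(h,c)]$. The $k+1$ marks $a_{[k+1]},\dots,a_{[2k+1]}$ stay in $[0,d]$. Thus the new $(k+1)$-st mark is at most $\min(h,d)+c$, and the new $(2k+1)$-st mark is at most $\max(h,d)$. Their sum is at most $h+c+d$. Since $\Phi(a)\ge a_{[1]}$, (4.2) follows. $\square$

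**Theorem 4.1.** *Let Assumptions 1 and 2 hold and let $p\ge2k+1$. Then*
$$\theta_\infty\ge\left|\frac{\lambda_{k+1}\lambda_{2k+1}}{\lambda_1}\right|. \tag{4.3}$$
*If $|\lambda_1|>|\lambda_{k+1}|$, then also $\theta_\infty\le|\lambda_{k+2}|$. Both bounds are sharp among symmetric positive definite matrices, in the following sense.*

*(a) Prescribe $1>\lambda_1>\lambda_{k+1}>\lambda_{2k+1}>0$ with $\log(\lambda_1/\lambda_{k+1})/\log(\lambda_{k+1}/\lambda_{2k+1})$ irrational, and let $p=2k+1$. The infimum of $\theta_\infty$ over the remaining eigenvalues is the right-hand side of (4.3).*

*(b) Prescribe $1>\lambda_1>\dots>\lambda_{k+2}>0$, and let $p=3k+2$. The supremum of $\theta_\infty$ over the remaining eigenvalues is $\lambda_{k+2}$.*

P r o o f. Inequality (4.3) is (4.2) for $j=0$.

Let $a_1<a_{k+1}$ and suppose that $\xi_j<a_{k+2}$ for all $j$. Then the marks $a_{k+2},\dots,a_p$ never move, and every fold reflects the other $k+1$ marks in the largest of them. Their diameter is preserved, so $\xi_j=a_1+j(a_{k+1}-a_1)\to\infty$. This is a contradiction, so $\xi_j\ge a_{k+2}$ for some $j$.

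(a) Let $a^*$ have one mark at $a_1$, $k$ marks at $a_{k+1}$ and $k$ marks at $a_{2k+1}$. Whenever three points carry $1$, $k$ and $k$ marks, in any order, the $(k+1)$-st mark is at the middle point. If $h$ and $d$ are the left and right gaps between the points, the fold therefore acts by
$$(h,d)\mapsto(\min(h,d),\ |h-d|), \tag{4.4}$$
and it preserves $\Phi=\xi_j+2h+d$. This is the subtractive form of Euclid's algorithm. Since $h/d$ is irrational, both gaps remain positive and tend to zero. Hence $\xi_j(a^*)\to\Phi(a^*)$.

Arbitrarily close to $a^*$ there are strictly increasing vectors $a$ with the three prescribed marks. For them $\xi_\infty(a)\ge\xi_j(a)$, and $\xi_j$ is continuous for each $j$. This proves (a).

(b) Place the $2k+1$ marks $a_{k+2},\dots,a_{3k+2}$ in $[a_{k+2},a_{k+2}+\varepsilon]$. Let $j$ be the first index with $\xi_j\ge a_{k+2}$. These marks have not moved before the $j$-th fold. So $\xi_j\le a_{k+2}+\varepsilon$, and after that fold they lie in $[\xi_j,\xi_j+\varepsilon]$. By (4.2), $\xi_\infty\le a_{k+2}+3\varepsilon$. $\square$

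*Remarks.* 1. The bound (4.3) limits the gain that is exponential in $m$. It does not say that the method fails to converge for a fixed $m$.

2. Varying the restart does not help. The proofs in Section 3 treat one cycle at a time and apply to any prescribed cycle lengths $k_j\le k$. Lemma 4.1 then gives (4.3) again.

3. The condition $p\ge2k+1$ is needed for a positive lower bound. If $k<p\le2k$, take $k$ complex eigenvalues on one circle centred at zero and the others on a smaller one. Each fold reflects one group in the other, so $\theta_\infty=0$.

We next compare $j$ cycles with $jk$ unrestarted steps, for which Theorem 3.1 gives the order $|\lambda_{jk+1}|^m$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, let the moduli $|\lambda_i|$ be distinct and let $1\le j<p/k$. Then $\theta_j\ge|\lambda_{jk+1}|$, with equality if and only if*
$$|\lambda_{lk+1}|^2\le|\lambda_{lk}\,\lambda_{jk+1}|\quad\text{for } l=1,\dots,j-1.$$

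P r o o f. Put $t=a_{jk+1}$. A fold moves at most $k$ marks, and only to the right. So $a^{(j-1)}$ has at least $k+1$ marks not exceeding $t$, and $\xi_j\le t$.

Equality holds if and only if at most $k$ marks of $a^{(j-1)}$ lie below $t$. Initially there are $jk$ such marks. Hence equality means that each of the first $j-1$ folds carries $k$ of them into $[t,\infty)$. If the first $l-1$ folds have done so, the marks below $t$ are $a_{(l-1)k+1},\dots,a_{jk}$. The $l$-th fold is then made at $a_{lk+1}$, and it does the same exactly when $2a_{lk+1}-a_{lk}\ge t$. $\square$

This condition requires large gaps in the spectrum. The opposite situation is that of nearly equidistant marks.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, $p\ge2k+1$ and $L=\log|\lambda_1/\lambda_{2k+1}|>0$. Put*
$$\delta=\max_{i\le2k+1}\left|\frac2L\log\Big|\frac{\lambda_1}{\lambda_i}\Big|-\frac{i-1}{k}\right|.$$
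*Then $\big|\log\theta_\infty-\log|\lambda_{2k+1}|\big|\le4L(\delta+1/k)^{1/3}$.*

P r o o f. Rescale the marks so that $a_1=0$ and $a_{2k+1}=2$, and put $\eta=\delta+1/k$. We must show that $|\xi_\infty-2|\le8\eta^{1/3}$. By (4.2) we have $0\le\xi_\infty\le4$, so we may assume that $\eta\le1$. For $i\le2k+1$ put
$$z_i^{(j)}=2-2^{-j}\,\frac{2k+1-i}{k},\qquad \varepsilon_j=\max_{i\le2k+1}\big|a_{[i]}^{(j)}-z_i^{(j)}\big|,$$
so that $\varepsilon_0=\delta$.

Extend $z^{(j)}$ to a vector $z\in\mathbb R^p$ by the entries $\max(a^{(j)}_{[i]},2)$ for $i>2k+1$. Then $z$ differs from the ordered vector $a^{(j)}$ by at most $\varepsilon_j$ in every entry. For $i\le2k+1$,
$$F(z)_{[i]}=2-2^{-j}+\frac{2^{-j}}{k}\left\lceil\frac{i-1}{2}\right\rceil,$$
which is within $1/(2k)$ of $z_i^{(j+1)}$. In the maximum norm, $F$ has Lipschitz constant $3$ and ordering has Lipschitz constant $1$. Thus $\varepsilon_{j+1}\le3\varepsilon_j+1/(2k)$, whence $\varepsilon_j\le3^j\eta$. By (4.2),
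$$2-2^{1-j}-\varepsilon_j\le\xi_\infty\le2+2^{-j}+3\varepsilon_j.$$
Choose $j$ with $6^j\le1/\eta<6^{j+1}$. Then $\varepsilon_j\le2^{-j}\le2\eta^{1/3}$, and the assertion follows. $\square$

For large $k$ and small $\delta$, therefore, the first cycle lowers $\log\theta$ by about $L/2$. All later cycles together lower it by about the same amount.

## 5. RESTART AFTER EVERY STEP

Let $k=1$ and $p\ge3$. The distances of the marks from the smallest one then follow the known fully subtractive algorithm [K-M 95]. In this case we can enlarge the range in (4.1).

Let $\sigma_1\ge\sigma_2\ge\sigma_3>0$ be the three largest of the norms $\|s_i\|$, and put $\varphi(s)=\sigma_2\sigma_3/\sigma_1$. In the following lemma the positive constants, including those implied by $\asymp$, depend only on the spectrum.

**Lemma 5.1.** *There is $c>0$ such that for all such $s$ and all $j\ge0$*
$$\|\mathcal G^js\|\ge\sigma_1(c\,\sigma_2/\sigma_1)^j\qquad\text{and}\qquad\|\mathcal G^js\|\ge c^j\varphi(s). \tag{5.1}$$

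P r o o f. Renumber the eigenvalues so that $\sigma_i=\|s_i\|$ is nonincreasing for $i=1,\dots,p$. Let $s'=\mathcal Gs=P(T)s$ and $\mathcal Gs'=\widetilde P(T)s'$. Orthogonality and normality give the inequality of [V-L 10]:
$$\|s'\|^2=\langle s',\widetilde P(T)s\rangle\le\|\widetilde P(T)^*s'\|\,\|s\|=\|\mathcal Gs'\|\,\|s\|.$$
Since $\deg P\le1$ and $P(1)=1$, we have $\max(|P(\lambda_1)|,|P(\lambda_2)|)\ge c$. Hence $\|s'\|\ge c\sigma_2$. As $\sigma_1\le\|s\|\le\sqrt p\,\sigma_1$, the first inequality follows.

By Lemma 2.1, $P(z)$ is a convex combination of the polynomials $(z-\lambda_l)/(1-\lambda_l)$ with coefficients $\asymp\sigma_l^2/\sigma_1^2$. Fix a sufficiently small $\eta>0$. If $\sigma_2\le\eta\sigma_1$, then $|P(\lambda_i)|\asymp1$ for $i\ge2$ and $|P(\lambda_1)|\le C\sigma_2^2/\sigma_1^2$. If also $\sigma_3\le\eta\sigma_2$, then $|P(\lambda_1)|\asymp\sigma_2^2/\sigma_1^2$. Note that $\varphi(s)\le\sigma_2$. We distinguish three cases.

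1) If $\sigma_2>\eta\sigma_1$, the second inequality follows from the first.

2) If $\sigma_2\le\eta\sigma_1$ and $\sigma_3>\eta\sigma_2$, the two largest components of $s'$ are both $\asymp\sigma_2$. We apply the first inequality to $s'$.

3) Otherwise the largest component of $s'$ is $\asymp\sigma_2$, and the product of its three largest components is at least $c\sigma_2^3\sigma_3/\sigma_1$. Hence $\varphi(s')\ge c\varphi(s)$, and we use induction on $j$. $\square$

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, $k=1$ and $p\ge3$. For almost every $y_0$ we have $\|r_j(m)\|^{1/m}\to\theta_\infty$ whenever $j\to\infty$ and $j/m\to0$. If $p=3$, then*
$$\theta_\infty=e^{\Delta}\,|\lambda_2\lambda_3/\lambda_1|, \tag{5.2}$$
*where $\Delta$ is the nonnegative generator of the group $\mathbb Z\log|\lambda_1/\lambda_2|+\mathbb Z\log|\lambda_2/\lambda_3|$ if this group is discrete, and $\Delta=0$ otherwise.*

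P r o o f. For fixed $J\le j$ we have $\|r_j(m)\|\le\|r_J(m)\|$. So the upper limit is at most $\theta_J$ for every $J$.

Put $h_J=\xi_{J+1}-\xi_J$. If some $h_J=0$, then $\xi_J=\xi_\infty$. By Theorem 3.1(i), the two largest components of $r_J(m)$ both have exact order $\theta_\infty^m$. The first inequality in (5.1) then gives the lower limit.

Otherwise $h_J>0$ for all $J$, and $h_J\to0$ by Theorem 4.1. Thus $h_J<h_{J-1}$ for infinitely many $J$. For these $J$ the vector $a^{(J)}$ has marks at $\xi_J$, $\xi_J+h_J$ and $\xi_J+h_{J-1}$, so $\Phi(a^{(J)})\le\xi_J+2h_{J-1}$. Hence $\Phi(a^{(J)})\to\xi_\infty$. By Theorem 3.1(i), $\varphi(r_J(m))$ has exact order $\exp(-m\Phi(a^{(J)}))$. Apply the second inequality in (5.1) to $r_J(m)$, let $m\to\infty$, and then let $J\to\infty$.

For $p=3$ the gaps obey (4.4) and tend to $(0,\Delta)$, while $\xi_j+2h+d$ is constant. This gives (5.2). $\square$

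The range $j=o(m)$ is optimal. If $\|T\|<1$, every cycle reduces the residual at least by the factor $\|T\|$. So $j\ge\gamma m$ cycles, with $\gamma>0$, give an upper limit of at most $\theta_\infty\|T\|^\gamma<\theta_\infty$.

## 6. EIGENVECTORS IN GENERAL POSITION

We now replace Assumption 2 by the following one.

**Assumption 3.** Let $\lambda_1,\dots,\lambda_{k+1}$ be simple eigenvalues and let $|\lambda_k|>|\lambda_{k+1}|>|\lambda_{k+2}|$, where $\lambda_{p+1}=0$.

Let $X=(u_1,\dots,u_{k+1})$ be a matrix of corresponding eigenvectors.

**Theorem 6.1.** *There is a null set $\mathcal N\subset\mathbb F^{n\times(k+1)}$, depending only on $\lambda_1,\dots,\lambda_{k+1}$, with the following property. If Assumptions 1 and 3 hold, $X\notin\mathcal N$ and $v_1,\dots,v_{k+1}\ne0$, then for every $j\ge1$ the vectors $r_j(m)/\lambda_{k+1}^m$ converge to a nonzero limit as $m\to\infty$.*

P r o o f. The first cycle is essentially known [Si 86], but we need the direction of the limit. Let $S=\{1,\dots,k\}$. The vector $r_1(m)$ is the projection of $P_S(T)r_0(m)$ onto the orthogonal complement of $U_m=(I-T)\mathcal K_k(r_0(m))$. Let $\ell_i$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_k$. By (2.1),
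$$\lambda_i^{-m}(I-T)\ell_i(T)r_0(m)\to(1-\lambda_i)v_i,\qquad \lambda_{k+1}^{-m}P_S(T)r_0(m)\to P_S(\lambda_{k+1})v_{k+1}.$$
The first relation shows that $U_m\to\operatorname{span}\{u_1,\dots,u_k\}$. Hence $r_1(m)/\lambda_{k+1}^m$ tends to a nonzero vector $s$ in the range of $X$ that is orthogonal to $u_1,\dots,u_k$. Its coordinates in the basis $X$ are proportional to the last column of $H=(X^*X)^{-1}$.

The map $\mathcal G$ commutes with multiplication by scalars, and it is continuous at every vector whose space $\mathcal K_k$ has dimension $k$. It therefore suffices to show that, for almost every $X$, all coordinates of all the vectors $\mathcal G^js$ are nonzero.

Let $\beta_i$ be the value at $1$ of the $i$-th Lagrange polynomial for $\lambda_1,\dots,\lambda_{k+1}$, so that $\sum_i\beta_i=1$. Suppose that $\alpha$ has no zero coordinate and $\mathcal G(X\alpha)=X\alpha'$. Then $\alpha'\ne0$, because a nonzero polynomial of degree at most $k$ cannot have $k+1$ roots. For $f=X^*X\alpha'$ the orthogonality condition reads
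$$\sum_i\bar f_i\,\alpha_i\,q(\lambda_i)=0\quad\text{whenever }\deg q\le k,\ q(1)=0.$$
Thus $(\bar f_i\alpha_i)_i$ is proportional to $(\beta_i)_i$. As long as no coordinate vanishes, the coordinates of $\mathcal G^js$ are consequently proportional to $\alpha^{(j)}$, where $\alpha^{(0)}$ is the last column of $H$ and
$$\alpha^{(j+1)}=H\,\overline{\Big(\beta_i\prod_{l\ne i}\alpha_l^{(j)}\Big)_{i=1}^{k+1}}.$$

Each $\alpha_i^{(j)}$ is a polynomial on the real vector space of Hermitian matrices $H$ (real symmetric ones if $\mathbb F=\mathbb R$). At $H=\mathbf 1\mathbf 1^T$ induction gives $\alpha^{(j)}=\mathbf 1$ for all $j$. So none of these polynomials vanishes identically, even on the open cone of positive definite matrices. Every positive definite matrix has the form $(X^*X)^{-1}$. Hence each $\alpha_i^{(j)}$ is a nonzero rational function of the real and imaginary parts of $X$. Let $\mathcal N$ be the union of their zero sets. $\square$

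Normal matrices are exceptional here, because for them $H$ is diagonal.

## 7. EXAMPLES

The following values are calculated exactly from (2.4). In terms of the numbers $1/|\lambda_i|$, a fold at $t$ replaces each $u<t$ by $t^2/u$.

| $k$ | eigenvalues | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ | $\theta_5$ | $\theta_6$ |
|---|---|---|---|---|---|---|---|
| 1 | 1/2, 1/3, 1/5 | 1/3 | 2/9 | 1/5 | 9/50 | 81/500 | 4/27 |
| 2 | 1/2, 1/3, 1/5, 1/7, 1/11 | 1/5 | 3/25 | 1/11 | 2/25 | 9/125 | 25/363 |

The logarithms of distinct primes are independent over $\mathbb Q$. For a symmetric $T$ these values therefore hold whenever all $v_i\ne0$. In the first row $\theta_\infty=2/15$ by (5.2). In the second row (4.2) with $j=4$ gives $\theta_\infty\ge15/242$. For almost every choice of the eigenvectors, on the other hand, Theorem 6.1 replaces every entry of the first row by $1/3$ and every entry of the second by $1/5$.

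Finally, take a symmetric matrix with eigenvalues $1/2,\ 1/4,\ 1/8$ and let $k=1$. Then $\theta_j=1/8$ for all $j\ge2$. By (5.2), arbitrarily small changes of the third eigenvalue bring $\theta_\infty$ arbitrarily close to $1/16$. Although every $\theta_j$ depends continuously on the spectrum, their limit does not.
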